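\documentclass[11pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[numbers]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\V}{\mathcal{V}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Bin}{\mathrm{Bin}}
\newcommand{\one}{\mathbf{1}}

\title{\LARGE\bf Ignoring Extreme Opinions in Sparse Directed Random Networks:\\ A Sharp Phase Transition for Consensus}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When each node of a network discards a personal number of extreme opinions before averaging, consensus is guaranteed exactly when the network has a property called robustness, which is coNP-complete to decide. We locate the phase transition for this property in sparse directed random networks with a fixed number of communities, heterogeneous degrees and thresholds, and heterogeneous but vanishing node popularities. We assume that each node has at least two neighbors and a threshold below half its degree. The outcome is governed by an explicit number $\Gamma$: asymptotically almost surely, consensus is guaranteed if $\Gamma<1$ and is not guaranteed if $\Gamma>1$. Thus a mean-field calculation gives the correct worst case over exponentially many splits of the population, even at bounded degree. Suppose further that degrees are bounded and neighbors are chosen uniformly within communities of linear size. If $\Gamma<1$ and all thresholds are positive, the spread of opinions halves in $O(\ln n)$ steps. With a single community and common threshold $F\ge1$, the smallest in-degree that withstands every $F$-local Byzantine set of small linear size is exactly $2F+2$.
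\end{abstract}

\section{Introduction}

Under the averaging rule of DeGroot \cite{degroot}, any strongly connected population eventually agrees. This is no longer so if individuals discard the highest and lowest opinions that they hear. Such filtering was studied as a defense against faulty nodes \cite{leblanc,vaidya}, and Sundaram \cite{sundaram} proposed it as a model of opinion formation in which node $i$ has its own threshold $t_i$. He showed that consensus is guaranteed if and only if the network does not contain two disjoint groups whose members can all filter out what they hear from outside their group. The same type of condition governs weighted-median dynamics and its mixtures with averaging \cite{mei,cheng}. Deciding it is coNP-complete, even for a common threshold \cite{zhang}.

It is therefore natural to ask which networks and threshold distributions typically satisfy this robustness condition. For a common threshold, robustness matches connectivity in Erd\H os--R\'enyi graphs, one-dimensional geometric graphs and certain preferential attachment graphs \cite{zhang}. For heterogeneous thresholds, \cite{sundaram} gave sufficient conditions in several models whose average degree is at least logarithmic, and asked for tight conditions and for other classes of networks. At bounded average degree, Elumar, Sood and Ya\u gan \cite{elumar} gave a sufficient condition for undirected random $K$-out graphs with a common threshold. These results do not determine when the communities of a sparse, well-connected network are able to polarize.

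Threshold cascades, in contrast, are well understood on sparse random networks through mean-field recursions \cite{granovetter,watts,gleeson}; see \cite{capannoli} for a recent analysis of biased opinion dynamics on directed networks. Such analyses follow one trajectory from an initial state that is chosen independently of the edges. Robustness concerns all initial states, including the exponentially many that are tailored to the edges, so there is no evident reason for a mean-field recursion to decide it.

We prove that it does. We consider directed networks in which nodes choose their neighbors independently, according to any mixing matrix on a fixed number of communities. Degrees and popularities may be heavy-tailed, provided that the largest popularity is $o(1/\ln n)$. Thresholds are arbitrary subject to $d_i\ge\max\{2,2t_i+1\}$, where $d_i$ is the degree; this ensures that every node retains some neighbor. Theorem~\ref{thm:main} shows that the probability of robustness tends to one if an explicit index $\Gamma$ is below one, and to zero if it is above one. We do not decide the case $\Gamma=1$, but for irreducible mixing it occurs at no more than one point as thresholds are raised in all communities. We also find that a modest share of nodes that do not filter can protect a population against every irreducible community structure. Finally, for bounded degrees and uniform popularity within communities of linear size, Theorem~\ref{thm:fast} gives conditions under which $\Gamma<1$ implies logarithmic convergence time and tolerance of linearly many Byzantine nodes.

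Several ingredients come from earlier work. Cohesive sets are due to Morris \cite{morris}, and their expansion to maximal ones appears in \cite{mei}. Marcus, Turner, Bunin and Derrida \cite{marcus} relate the expected number of fixed points of a random Boolean network to its mean-field map; Lemma~\ref{lem:fixed} is a large-deviation form of that idea. Lemma~\ref{lem:adaptive} adapts Sellke's construction of epidemics \cite{sellke}. Giving up on a few nodes near the faulty ones is the standard device of almost-everywhere agreement \cite{dwork,upfal}.

\subsection*{Notation and Definitions}

The node set is $\V=\{1,\dots,n\}$. Node $i$ has $d_i$ \emph{slots}, each of which points to a node whose opinion $i$ receives. We call $d_i$ the degree (or in-degree) of $i$ and count neighbors with multiplicity. The edges \emph{spanned} by a set are the slots of its nodes that point into it. Inequalities between vectors are coordinatewise, $\|\cdot\|$ is the maximum norm, and $\one$ is the all-ones vector. An event holds \emph{asymptotically almost surely} (a.a.s.) if its probability tends to one as $n\to\infty$.

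\section{Filtering Dynamics and Cohesive Sets}\label{sec:dyn}

Node $i$ holds an opinion $x_i[k]\in\mathbb{R}$ at time-step $k$. Among the received values that exceed $x_i[k]$ it discards the $t_i$ largest, or all of them if there are fewer. It treats the values below $x_i[k]$ symmetrically. Then $x_i[k+1]$ is a convex combination of $x_i[k]$ and the retained values. The weights may vary arbitrarily with time, but each is at least a constant $\eta>0$.

We will use the following observation repeatedly. Let $u\le M$, and suppose that $x_i[k]$ and all values retained by $i$ are at most $M$. If $x_i[k]\le u$, or if at least $t_i+1$ received values are at most $u$, then some value at most $u$ enters the average. Hence
\begin{equation}\label{eq:pull}
x_i[k+1]\le(1-\eta)M+\eta u .
\end{equation}

\begin{definition}
Let $\kappa_i=d_i-t_i$. For $S\subseteq\V$, let $f(S)$ be the set of nodes $i$ with at least $\kappa_i$ slots pointing into $S$. The set $S$ is {\bf cohesive} if $S\subseteq f(S)$. The network is {\bf robust} if it has no two disjoint nonempty cohesive sets.
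\end{definition}

This is the $(\mathcal{T}+1)$-robustness of \cite{sundaram}. When $t_i=r-1$ for all $i$, it is the $r$-robustness of \cite{leblanc}. We recall the proof of the next result because Section~\ref{sec:fast} builds on it.

\begin{lemma}[\cite{sundaram,leblanc}]\label{lem:equiv}
Consensus is reached from all initial opinions if and only if the network is robust.
\end{lemma}

\begin{proof}
Given two disjoint nonempty cohesive sets, assign opinion $0$ to one, $1$ to the other and $1/2$ to the remaining nodes. The opinions in the two sets never change.

Conversely, rescale the initial opinions to have minimum $0$ and maximum $1$, and define the disjoint sets
\begin{equation}\label{eq:AB}
A_k=\{i: x_i[k]>1-\eta^k/2\},\qquad B_k=\{i:x_i[k]<\eta^k/2\}.
\end{equation}
By \eqref{eq:pull}, $A_{k+1}\subseteq A_k\cap f(A_k)$, and likewise for $B_k$. In a robust network one of the sets shrinks at each step while both are nonempty. Thus the spread of opinions contracts by a factor $1-\eta^n/2$ every $n$ steps.
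\end{proof}

The map $f$ is monotone under inclusion. If $d_i\ge2t_i+1$ for all $i$, then $\kappa_i>d_i/2$, so $f$ also maps disjoint sets to disjoint sets.

\section{Consensus in Sparse Random Networks with Community Structure}\label{sec:main}

\begin{definition}
Fix $K\ge1$ and a $K\times K$ row-stochastic matrix $P$. For each $n$, partition $\V$ into communities $\V_1,\dots,\V_K$. Give each node a degree $d_i$, a threshold $t_i\ge0$ and a {\bf popularity} $\pi_i>0$, where $\sum_{i\in\V_a}\pi_i=1$ for each $a$. In the {\bf random network}, all slots are independent, and a slot of a node in $\V_a$ points to $j\in\V_b$ with probability $P_{ab}\pi_j$.
\end{definition}

We make the following assumptions.
\begin{itemize}
\item[(A1)] $\max\{2,2t_i+1\}\le d_i\le n$ for all $i$. In particular, $\kappa_i\ge2$ and $d_i\le2\kappa_i-1$.
\item[(A2)] $\pi_{\max}:=\max_i\pi_i=o(1/\ln n)$.
\item[(A3)] For each $a$ there is a probability distribution $q_a$ such that, for all $(d,t)$, the total popularity of the nodes of $\V_a$ with $(d_i,t_i)=(d,t)$ tends to $q_a(d,t)$.
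\end{itemize}
No moment condition is imposed on the degrees, and power-law popularities are allowed. Independently drawn thresholds that obey (A1) are covered by conditioning on their values.

We call the model {\bf bounded} if there are constants $c,D>0$ with $|\V_a|\ge cn$, $\pi_i=1/|\V_a|$ and $d_i\le D$ for all $a$ and $i\in\V_a$. In a bounded model, the probability that no node picks itself or repeats a neighbor is $\prod_i(1-O(1/n))$, which is bounded away from zero. All a.a.s.\ statements then hold also for the network conditioned to be simple.

For $S\subseteq\V$, let $\pi(S)\in[0,1]^K$ have coordinates $\sum_{i\in S\cap\V_a}\pi_i$. For a fixed $S$ with $\pi(S)=s$, the events $\{i\in f(S)\}$ are independent, with probabilities
\[
p_i(s)=\PP\big(\Bin(d_i,(Ps)_a)\ge\kappa_i\big),\qquad i\in\V_a .
\]
The convergence in (A3) holds in total variation. Hence $\sum_{i\in\V_a}\pi_ip_i(s)$ converges, uniformly in $s$, to
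\[
\varphi_a(s)=g_a\big((Ps)_a\big),\qquad\text{where}\quad g_a(u)=\sum_{d,t}q_a(d,t)\,\PP\big(\Bin(d,u)\ge d-t\big).
\]
The map $\varphi:[0,1]^K\to[0,1]^K$ is continuous and monotone. By (A1), $s+s'\le\one$ implies $\varphi(s)+\varphi(s')\le\one$.

\begin{definition}
The {\bf polarization index} $\Gamma$ is the largest $\gamma$ for which there are nonzero $s,s'\in[0,1]^K$ with
\begin{equation}\label{eq:gamma}
s+s'\le\one,\qquad\varphi(s)\ge\gamma s,\qquad\varphi(s')\ge\gamma s'.
\end{equation}
\end{definition}

To see that the maximum exists, note that $\PP(\Bin(d_i,u)\ge\kappa_i)\le2^{d_i}u^{\kappa_i}\le(4u)^2$ for $u\le1/4$. Thus $\|\varphi(s)\|\le16\|s\|^2$ for all $s$, and \eqref{eq:gamma} forces $\|s\|,\|s'\|\ge\gamma/16$. Since $s=s'=\one/2$ admits some $\gamma>0$, compactness applies.

\begin{theorem}\label{thm:main}
Consider the random network under (A1)--(A3).
\begin{enumerate}
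\item[(i)] If $\Gamma<1$, then a.a.s.\ the network is robust, and so consensus is reached from all initial opinions.
\item[(ii)] If $\Gamma>1$, then a.a.s.\ the network is not robust. More precisely, if $s,s'$ satisfy \eqref{eq:gamma} with $\gamma>1$, then a.a.s.\ there are disjoint cohesive sets $S,S'$ with $\pi(S)\ge s$ and $\pi(S')\ge s'$.
\end{enumerate}
\end{theorem}

\subsection{The consensus phase}

A union bound over cohesive sets is wasteful, because one such set may contain exponentially many others. We instead count fixed points of $f$. The probabilities of the events $\{f(S)=S\}$, over all $S$ with a given value of $\pi(S)$, are the masses of distinct points under one product measure. Summing them therefore incurs no exponential factor.

\begin{lemma}\label{lem:fixed}
For every $\rho>0$, a.a.s.\ every $S$ with $f(S)=S$ satisfies $\|\varphi(\pi(S))-\pi(S)\|\le\rho$. In a bounded model there is $\beta=\beta(\rho)>0$ such that a.a.s.\ the same holds for every $S$ with $|f(S)\triangle S|\le\beta n$.
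\end{lemma}

\begin{proof}
Call $S$ bad if it violates the inequality. Round $\pi(S)$ down to a point $s$ of the grid of mesh $n^{-3}$. As $d_i\le n$, this changes each $p_i$ by at most $\zeta=n^{-2}$. Let $R_s$ be a random set that contains each $i$ independently with probability $(p_i(s)+\zeta)/(1+2\zeta)$. For every $T\subseteq\V$,
\begin{equation}\label{eq:compare}
\PP(f(S)=T)\le(1+2\zeta)^n\,\PP(R_s=T)\le2\,\PP(R_s=T)
\end{equation}
when $n$ is large. Also $\EE\,\pi(R_s)=\varphi(s)+o(1)$ uniformly in $s$, so a bad set that rounds to $s$ has $\|\pi(S)-\EE\,\pi(R_s)\|>3\rho/4$. Since $\sum_{i\in\V_a}\pi_i^2\le\pi_{\max}$, Hoeffding's inequality gives
\[
\PP\big(\|\pi(R_s)-\EE\,\pi(R_s)\|>\rho/2\big)\le2Ke^{-\rho^2/(2\pi_{\max})}.
\]
Take $T=S$ in \eqref{eq:compare}, and sum first over the bad sets that round to $s$ and then over $s$. The expected number of bad fixed points is at most
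\begin{equation}\label{eq:count}
4K(n^3+1)^Ke^{-\rho^2/(2\pi_{\max})},
\end{equation}
which tends to zero by (A2).

In a bounded model, take $\beta\le c\rho/4$ and sum \eqref{eq:compare} over pairs $(S,T)$ with $S$ bad and $|S\triangle T|\le\beta n$. Each such $T$ has $\|\pi(T)-\EE\,\pi(R_s)\|>\rho/2$ and occurs in at most $\sum_{j\le\beta n}\binom nj$ pairs. The bound \eqref{eq:count} is multiplied by this number. Since $\pi_{\max}\le1/(cn)$, the product tends to zero if $\beta$ is small enough.
\end{proof}

Lemma~\ref{lem:fixed} says nothing about sets of tiny popularity, which need a separate argument.

\begin{lemma}\label{lem:light}
A.a.s.\ every nonempty cohesive set $S$ has $\sum_{i\in S}\pi_i>\varepsilon_0:=1/(32K)$.
\end{lemma}

\begin{proof}
Suppose that some nonempty cohesive $S$ has total popularity at most $\varepsilon_0$. For each $i\in S$, independently choose a uniformly random ordered pair of distinct slots of $i$ that point into $S$, and call these its pointers. Any given pair is chosen with probability at most $1/(\kappa_i(\kappa_i-1))$. A minimal nonempty subset $U$ that is closed under pointers is strongly connected by them.

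Define a \emph{witness} to be a nonempty set $U$ of total popularity at most $\varepsilon_0$, together with an ordered pair of slots for each $i\in U$ and targets in $U$ for those slots that make $U$ strongly connected. Give it weight $\prod_{i\in U}1/(\kappa_i(\kappa_i-1))$. The random choice above always produces a witness. Therefore, if $S$ exists, the witnesses present in the network have total weight at least one. By Markov's inequality, it suffices to show that their expected total weight tends to zero.

Let $|U|=m$. There are $d_i(d_i-1)\le4\kappa_i(\kappa_i-1)$ pairs of slots at node $i$, so the weighted choice of slots contributes at most $4^m$. A slot points to $j$ with probability at most $\pi_j$. Search $U$ from a root, examining its $2m$ pointers in order. Exactly $m-1$ of them discover new nodes, and there are at most $4^m$ choices for which ones do. One of the other $m+1$ points to the root. These $m$ pointers contribute $\prod_{j\in U}\pi_j$, whose sum over all sequences of $m$ nodes is at most $K^m$. Summing over the targets of the remaining $m$ pointers gives $(\sum_{j\in U}\pi_j)^m\le m\pi_{\max}\varepsilon_0^{m-1}$. The expected total weight is thus at most
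\[
\sum_{m\ge1}(16K)^m\,m(m+1)\,\pi_{\max}\,\varepsilon_0^{m-1}=O(\pi_{\max}).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
Since $\Gamma<1$, no two nonzero fixed points of $\varphi$ have sum at most $\one$. By compactness, for each $\varepsilon>0$ there is $\rho(\varepsilon)>0$ such that
\begin{equation}\label{eq:gap}
s+s'\le\one,\quad\|s\|,\|s'\|\ge\varepsilon\quad\Longrightarrow\quad\max\{\|\varphi(s)-s\|,\|\varphi(s')-s'\|\}>\rho(\varepsilon).
\end{equation}
Let $S,S'$ be disjoint nonempty cohesive sets. Their iterates under $f$ increase and stay disjoint, so $f^n(S)$ and $f^n(S')$ are disjoint fixed points of $f$. On the event of Lemma~\ref{lem:light}, their popularity vectors have norm at least $\varepsilon_0/K$. On the event of Lemma~\ref{lem:fixed} with $\rho=\rho(\varepsilon_0/K)$, this contradicts \eqref{eq:gap}.
\end{proof}

\subsection{The polarized phase}

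A set with $\pi(S)=s$ that is chosen independently of the edges is typically far from cohesive, so the two sets must be built from the network. The next lemma shows that the mean-field prediction remains valid for the adaptively chosen sets that we need.

\begin{lemma}\label{lem:adaptive}
Fix $M$. Consider a deterministic procedure that learns about the network only by querying a set $X$ and being told $f(X)$. Suppose that it first makes at most $M$ adaptive queries $X_1,X_2,\dots$. Afterwards it queries only sets of the form $X_j\setminus E$, where $E$ is initially empty and is enlarged adaptively, one node at a time. Then a.a.s.
\[
\pi(f(X))=\varphi(\pi(X))+o(1)
\]
uniformly over all queried sets $X$.
\end{lemma}

\begin{proof}
We generate the network while the procedure runs. Independently give each slot $e$ of a node in $\V_a$ a label $b(e)$, equal to $b$ with probability $P_{ab}$, and a uniform variable $U_e\in[0,1)$. For each $b$, maintain a partition of $\V_b$ into blocks and a matching partition of $[0,1)$ into intervals, where the length of an interval is the popularity of its block. Initially each community is one block. Slot $e$ points into a block of $\V_b$ if $b(e)=b$ and $U_e$ lies in the interval of that block.

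Before answering a query $X_j$, split each block $B$ into $B\setminus X_j$ and $B\cap X_j$, giving the former the left part of the interval. When a node joins $E$, split it off its block and give it the left end of the interval. Every query is then a union of blocks, so its answer is determined. At the end, split all blocks into single nodes in a fixed order.

This produces the correct distribution. Indeed, fix an assignment $G$ of targets to slots. Running the procedure on $G$ determines a final interval of length $\pi_j$ for every node $j$. By induction on the steps, the construction outputs $G$ exactly when every slot has the label of its target in $G$ and $U_e$ lies in the interval of that target. The probability of this event is the product of the factors $P_{ab}\pi_j$, as required.

The initial queries create at most $2^M$ blocks in each community, and $E$ always occupies an initial segment of each of their intervals. Every queried set therefore corresponds to a family $I=(I_1,\dots,I_K)$ in which each $I_b$ is a union of at most $2^M$ intervals. For any such family, let $Y_a(I)$ be the total popularity of the nodes $i\in\V_a$ that have at least $\kappa_i$ slots with $U_e\in I_{b(e)}$. For fixed $I$, this variable has mean $\varphi_a(|I_1|,\dots,|I_K|)+o(1)$ and variance at most $\pi_{\max}$. Hence it converges in probability, simultaneously for the finitely many families whose endpoints are multiples of $1/N$. Any family lies between two of these whose lengths differ by at most $2^{M+2}/N$. Since $Y_a$ is monotone, $\varphi$ is uniformly continuous and $N$ is arbitrary, the convergence is uniform in $I$.
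\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
The iterates $\varphi^j(s)$ increase to a fixed point $\bar s\ge\gamma s$. Define $\bar s'$ in the same way, and note that $\bar s+\bar s'\le\one$. Choose disjoint sets $X,X'$ with $\pi(X)=\bar s+o(1)$ and $\pi(X')=\bar s'+o(1)$. We describe the construction for $X$; the one for $X'$ is identical. Together they form a procedure covered by Lemma~\ref{lem:adaptive}, and we work on the event of that lemma.

Let $\delta=\frac12(\gamma-1)\min\{s_a:s_a>0\}$. Choose an integer $L\ge1/\delta$, and then an integer $J$ with $\varphi^J(s)\ge\bar s-(\delta/L)\one$.

\emph{Step 1: the set $Z=f^J(X)$ gains few nodes under $f$.}
Both $X$ and $f(X)$ have popularity $\bar s+o(1)$. In each community, cut $X\setminus f(X)$ and $f(X)\setminus X$ into $L$ pieces whose popularities are equal up to $o(1)$. Exchanging one piece at a time in each community gives sets
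\[
X=X_0,\ X_1,\ \dots,\ X_L=f(X)
\]
with $\pi(X_l)=\bar s+o(1)$. The intersection $Y_l=X_{l-1}\cap X_l$ has popularity at least $\bar s_a-1/L-o(1)$ in community $a$. Since $\bar s_a\ge s_a+2\delta$ whenever $s_a>0$, we have $\pi(Y_l)\ge s$ for large $n$.

Query each $X_l$ and $Y_l$, and their first $J$ iterates under $f$. This gives
\[
\pi(f^J(X_l))=\bar s+o(1),\qquad\pi(f^J(Y_l))\ge\bar s-(\delta/L)\one-o(1).
\]
By monotonicity, $f^J(Y_l)\subseteq f^J(X_{l-1})\cap f^J(X_l)$. Hence $f^J(X_l)\setminus f^J(X_{l-1})$ has popularity at most $\delta/L+o(1)$ in each community. Summing over $l$ and using $f^J(X_L)=f(Z)$, we obtain
\begin{equation}\label{eq:gain}
\pi(f(Z)\setminus Z)\le\delta\one+o(1).
\end{equation}

\emph{Step 2: pruning $Z$ leaves a large cohesive set.}
Start from $R=Z$. As long as $R\setminus f(R)$ is nonempty, delete its first node from $R$. The process ends at a cohesive set. By monotonicity, a deleted node never returns to $f(R)$. Thus $f(R)\setminus R\subseteq f(Z)\setminus Z$ throughout, and \eqref{eq:gain} gives
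\begin{equation}\label{eq:barrier}
\pi(R)\ge\pi(f(R))-\delta\one-o(1)=\varphi(\pi(R))-\delta\one-o(1),
\end{equation}
uniformly over the process.

We claim that $\pi(R)\ge s$ at all times. This holds initially, as $\pi(Z)=\bar s+o(1)$. If it holds before a deletion, then afterwards $\pi(R)\ge s-\pi_{\max}\one$. By \eqref{eq:barrier} and uniform continuity, each coordinate with $s_a>0$ is then at least $\gamma s_a-\delta-o(1)\ge s_a$. This proves the claim.

The resulting cohesive sets lie in $f^J(X)$ and $f^J(X')$, which are disjoint because $X$ and $X'$ are.
\end{proof}

The independence of different nodes' choices matters. For $K=1$, degree $2$ and threshold $0$ we have $\Gamma=1/2$, yet a uniformly random \emph{undirected} $2$-regular graph is a.a.s.\ disconnected.

\section{The Impact of the Threshold Distribution}

Throughout this section we assume (A1)--(A3). We first record a fact about irreducible $P$:
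\begin{equation}\label{eq:full}
\text{if }\varphi(s)\ge s\text{ and }s_a=1\text{ for some }a,\text{ then }s=\one .
\end{equation}
Indeed, $g_a(u)<1$ for $u<1$. So $s_a=1$ forces $(Ps)_a=1$, and hence $s_b=1$ whenever $P_{ab}>0$.

Our first corollary shows that the undecided case of Theorem~\ref{thm:main} is only a boundary.

\begin{corollary}
Let $P$ be irreducible. Let the distributions $q_a$ depend on a real parameter $\theta$ so that $g_a(u)$ is strictly increasing in $\theta$ for every $a$ and $u\in(0,1)$. Then there is $\theta_c\in[-\infty,\infty]$ such that the network is a.a.s.\ robust for $\theta<\theta_c$ and a.a.s.\ not robust for $\theta>\theta_c$.
\end{corollary}

\begin{proof}
Suppose that $\Gamma\ge1$ at $\theta$, with vectors $s,s'$ as in \eqref{eq:gamma}. Since $s'\ne0$, \eqref{eq:full} shows that all coordinates of $s$ are below one. If $s_a>0$, then $g_a((Ps)_a)>0$, so $0<(Ps)_a<1$. At any larger parameter we thus have $\varphi_a(s)>s_a$. The same applies to $s'$, so $\Gamma>1$ there. Take $\theta_c=\inf\{\theta:\Gamma\ge1\}$.
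\end{proof}

Without communities, the only possible obstruction lies at the edge of the range allowed by (A1).

\begin{corollary}\label{cor:one}
If $K=1$ and $q_1$ gives positive probability to $\{d\ge2t+2\}$, then $\Gamma<1$. In particular, for fixed $r\ge1$, a uniformly random directed graph with all in-degrees equal to $2r$ is a.a.s.\ $r$-robust.
\end{corollary}

\begin{proof}
For $\kappa=d-t$ and $0<u\le1/2$,
\[
\PP(\Bin(d,u)\ge\kappa)\le\PP(\Bin(2\kappa-1,u)\ge\kappa)\le u .
\]
The second inequality holds because the middle expression is convex on $[0,1/2]$ and equals $u$ at both endpoints. The first is strict if $d\ge2t+2$. Hence $g_1(u)<u$ on $(0,1/2]$. One of $s,s'$ in \eqref{eq:gamma} lies in this interval, so $\Gamma<1$.
\end{proof}

Making edges bidirectional preserves $r$-robustness. The last statement therefore implies the sufficient condition of \cite{elumar}, that each node select $2r$ others, and shows that the reversed edges are not needed.

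We next ask which threshold distributions withstand every community structure.

\begin{corollary}
Suppose that $q_a=q$ for all $a$, and write $g=g_a$.
\begin{enumerate}
\item[(i)] If $g(u)<u$ on $(0,1)$, then the network is a.a.s.\ robust for every $K$ and every irreducible $P$. This condition holds if, under $q$ and conditionally on each degree $d$,
\begin{equation}\label{eq:gran}
\PP(t\ge j)\le1-j/d,\qquad j=1,\dots,d .
\end{equation}
\item[(ii)] If $g(u)>u$ for some $u$ and $K\ge2$, then the network is a.a.s.\ not robust whenever $P_{11}$ and $P_{22}$ are close enough to one.
\end{enumerate}
\end{corollary}

\begin{proof}
For (i), suppose that $\varphi(s)\ge s\ne0$, and let $s_a$ be the largest coordinate. Then $s_a\le g(s_a)$, so $s_a=1$, and $s=\one$ by \eqref{eq:full}. This leaves no room for $s'$, so $\Gamma<1$.

Under \eqref{eq:gran}, condition on $d$ and let $B\sim\Bin(d,u)$ be independent of $t$. Then $\PP(t\ge d-B)\le\EE[B/d]=u$. The inequality is strict for $u\in(0,1)$, because $B=1$ has positive probability and $t\le d-2$ by (A1).

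For (ii), let $s$ and $s'$ be $u$ times the first and second unit vectors. They satisfy \eqref{eq:gamma} with some $\gamma>1$ as soon as $g(P_{11}u)>u$ and $g(P_{22}u)>u$.
\end{proof}

Condition \eqref{eq:gran} says that thresholds are stochastically no larger than uniform on $\{0,\dots,d-1\}$, which is the distribution in Granovetter's riot example \cite{granovetter}. As an illustration, let all degrees equal $d\ge3$, and let a fraction $\theta$ of the nodes have threshold $1$ and the rest threshold $0$. If $\theta\le1-1/d$, then \eqref{eq:gran} holds and no irreducible community structure prevents consensus. If $\theta>1-1/d$, then $g'(1)=d(1-\theta)<1$, so $g(u)>u$ near one, and weakly coupled communities can polarize. Thus $1/d$ is exactly the share of unfiltered listeners that is needed.

\section{Convergence Time and Byzantine Nodes}\label{sec:fast}

The proof of Lemma~\ref{lem:equiv} gives only an exponential bound on the convergence time, and it assumes that all nodes follow the rule. We now improve on both points. Let $\A$ be a set of {\bf Byzantine} nodes, which may send arbitrary values to each slot at each step. The other nodes are {\bf normal}. Let $h_i$ be the number of slots of $i$ that point into $\A$.

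\begin{theorem}\label{thm:fast}
Consider a bounded model that satisfies (A1) and (A3) and has $\Gamma<1$. There are constants $\delta>0$ and $C=C(\eta)$ such that a.a.s.\ the following hold for every $\A$ with $|\A|\le\delta n$, all initial opinions, all weights and all Byzantine behavior.
\begin{enumerate}
\item[(i)] If $h_i\le\min\{t_i,\,d_i-t_i-2\}$ for every normal $i$, then the normal nodes reach consensus within the range of their initial opinions.
\item[(ii)] If $h_i<t_i$ for every normal $i$, then moreover the spread of their opinions halves every $C\ln n$ steps. This includes the case where $\A=\emptyset$ and all thresholds are positive.
\item[(iii)] If all thresholds are at least $2$, then wherever $\A$ is placed, these conclusions hold after excluding at most $2|\A|$ normal nodes.
\end{enumerate}
\end{theorem}

\begin{proof}
We first establish three a.a.s.\ properties of the network.

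\emph{Small sets are sparse.} There is $\varepsilon>0$ such that every set of $m\le\varepsilon n$ nodes spans at most $1.1m$ edges. Indeed, the failure probability is at most
\[
\sum_{1\le m\le\varepsilon n}\binom nm2^{Dm}\Big(\frac m{cn}\Big)^{1.1m}\le\sum_{1\le m\le\varepsilon n}\big(C_1(m/n)^{0.1}\big)^m
\]
for a constant $C_1$, and this is $o(1)$ for small $\varepsilon$. Define the \emph{closure} of a set $U$ by repeatedly adding a node that has at least two slots into the current set. If $|U|\le\varepsilon n/3$, the closure has at most $3|U|$ nodes. Otherwise, the first $2|U|$ additions would create a set of $3|U|$ nodes that spans at least $4|U|$ edges.

\emph{Large disjoint sets are far from cohesive.} Take $\beta$ from Lemma~\ref{lem:fixed}, with $\rho=\rho(\varepsilon/6)$ as in \eqref{eq:gap}. We claim that for all disjoint $A,B$ of size at least $\varepsilon n/6$, the set
\[
E=(A\setminus f(A))\cup(B\setminus f(B))
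\]
has more than $\beta n$ nodes. Suppose not. Keeping $E$ fixed, repeatedly replace $A$ by $A\cup(f(A)\setminus E)$ and $B$ by $B\cup(f(B)\setminus E)$. This preserves the inclusions $A\setminus E\subseteq f(A)$ and $B\setminus E\subseteq f(B)$. It also preserves disjointness, since $f(A)\cap f(B)=\emptyset$. The final sets agree with their images under $f$ outside $E$, and their popularity vectors have norm at least $\varepsilon/6$. This contradicts Lemma~\ref{lem:fixed} and \eqref{eq:gap}.

\emph{Small sets have few listeners.} There is $\delta\le\varepsilon/18$ such that fewer than $\beta n/2$ slots point into any set of at most $3\delta n$ nodes. The failure probability is at most $2^n2^{Dn}(3\delta/c)^{\beta n/2}$, which tends to zero for small $\delta$.

We now prove (i) and (ii) for all $|\A|\le3\delta n$. In both cases $h_i\le t_i$, so a normal node discards every value outside the current range of normal opinions. That range therefore never grows. Rescale it to be $[0,1]$ at time $0$, and define $A_k,B_k$ as in \eqref{eq:AB}, restricted to normal nodes. By \eqref{eq:pull}, these sets decrease with $k$, and a node leaves its set if more than $t_i$ of its slots point to normal nodes outside that set.

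While both sets have at least $\varepsilon n/6$ nodes, the second and third properties show that more than $\beta n/2$ nodes leave at each step. So at time $k_0=\lceil2/\beta\rceil$ one of them has fewer than $\varepsilon n/6$ nodes. By symmetry, let it be $A_{k_0}$.

For (i), let $k\ge k_0$. If $A_k$ is nonempty, sparsity gives a node $i\in A_k$ with at most one slot into $A_k$. At least $d_i-h_i-1\ge t_i+1$ of its slots point to normal nodes outside $A_k$, so it leaves. Hence $A_{k_0+n}=\emptyset$, and the spread has contracted by a factor $1-\eta^{k_0+n}/2$. Repeating the argument proves (i).

For (ii), put $u=1-\eta^{k_0}/2$, and let $H$ be the closure of $A_{k_0}\cup\A$, so that $|H|\le\varepsilon n$. A node outside $H$ has at most one slot into $H$ and a positive threshold. By induction on $k$, its opinion is at most $u$ for all $k\ge k_0$.

Let $H_0=H\setminus\A$, and let $H_{j+1}$ consist of the nodes of $H_j$ with at least two slots into $H_j$. Sparsity gives $|H_{j+1}|\le0.55|H_j|$, so $H_J=\emptyset$ for $J=\lceil2\ln n\rceil$. For $k\ge k_0$, let $y_j[k]$ be the least $y\ge0$ such that all normal nodes outside $H_j$ have opinion at most $u+y$. Then $y_0[k]=0$ and $y_j[k]\le y_{j+1}[k]\le1-u$.

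A normal node $i\notin H_{j+1}$ has at most one slot into $H_j$. So at most $h_i+1\le t_i$ of its received values exceed $u+y_j[k]$, and at least $d_i-t_i\ge t_i+1$ do not. In particular, it retains no value above $\max\{x_i[k],u+y_j[k]\}\le u+y_{j+1}[k]$. By \eqref{eq:pull},
\[
y_{j+1}[k+1]\le(1-\eta)\,y_{j+1}[k]+\eta\,y_j[k].
\]
Induction on $k$ now gives $y_j[k_0+k]\le(1-u)\,\PP(\Bin(k,\eta)<j)$. For $j=J$ and $k=\lceil2J/\eta\rceil$, this probability is at most $1/2$ by Chebyshev's inequality. The spread thus contracts by the constant factor $1-\eta^{k_0}/4$ within $O(\ln n)$ steps. Repeating the argument proves (ii).

For (iii), treat the closure of $\A$ as the Byzantine set. It has at most $3|\A|\le3\delta n$ nodes, and every node outside it has $h_i\le1<t_i$. Now apply (ii).
\end{proof}

The order $\ln n$ is optimal, even when $\A=\emptyset$. If $D^k\le n^{1/3}$, the sets of nodes that can influence two given nodes within $k$ steps are a.a.s.\ disjoint, and they can be given the initial opinions $0$ and $1$.

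A Byzantine set is called $F$-\emph{local} if $h_i\le F$ for every normal node $i$. The standard sufficient condition for tolerating such sets is $(2F+1)$-robustness \cite{leblanc}, which Corollary~\ref{cor:one} provides at in-degree $4F+2$. On the other hand, in-degree $2F+1$ is necessary in any network, even against $F$ Byzantine nodes in total \cite{vaidya}. For Byzantine sets of small linear size, random networks need exactly one neighbor more than this minimum.

\begin{corollary}
Fix $F\ge1$ and $d\ge1$. Let every node choose $d$ neighbors uniformly at random and use threshold $F$. If $d\ge2F+2$, there is $\delta>0$ such that a.a.s.\ the normal nodes reach consensus in the presence of any $F$-local Byzantine set of at most $\delta n$ nodes. If $d\le2F+1$, then for every $\delta>0$, a.a.s.\ some such set can prevent consensus.
\end{corollary}

\begin{proof}
The first statement follows from Corollary~\ref{cor:one} and Theorem~\ref{thm:fast}(i).

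For the second, the first slots of the nodes form a uniform random mapping. Its number of cycles of length at most $L$ is asymptotically Poisson with mean $\sum_{\ell\le L}1/\ell$. So such a cycle $S$ exists with limiting probability arbitrarily close to one when $L$ is large. Also, a.a.s.\ no set of bounded size spans more edges than it has nodes, since the expected number of such sets is $O(1/n)$.

Let $h=\min\{F,d-1\}$, and let $\A$ consist of the targets of the next $h$ slots of each node of $S$. The set $S\cup\A$ spans at least $(h+1)|S|\ge|S\cup\A|$ edges, so equality holds. Hence $\A$ is disjoint from $S$, each node of $S$ has exactly $h$ slots into $\A$, and no node outside $S\cup\A$ has two slots into $S\cup\A$. In particular, $\A$ is $F$-local.

Give $S$ the opinion $1$ and all other normal nodes the opinion $0$, and let $\A$ always send $1$. Each node of $S$ receives at most $d-1-h\le F$ zeros, and every other normal node receives the value $1$ at most once. No opinion ever changes.
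\end{proof}

\section{Summary and Future Work}

For sparse directed random networks in which each node has at least two neighbors and a threshold below half its degree, we reduced the worst-case consensus problem to a finite-dimensional one. Under (A1)--(A3), consensus is a.a.s.\ guaranteed when $\Gamma<1$, and polarization is a.a.s.\ possible when $\Gamma>1$. In bounded models, the consensus phase also has logarithmic convergence time if thresholds are positive, and it tolerates linearly many Byzantine nodes under the conditions of Theorem~\ref{thm:fast}.

Our results leave aside the boundary $\Gamma=1$, which includes a single community with $d_i=2t_i+1$ for all $i$. They also do not cover thresholds of at least half the degree, where $f$ no longer preserves disjointness, or sparse undirected networks, where the choices of different nodes are dependent. Finally, it would be interesting to know whether the logarithmic time bound persists when some nodes do not filter at all.

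\end{document}
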